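\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pk}{|\psi\rangle^{\otimes k}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof:} Appendix~\ref{#1}.\par}

\begin{document}
\title{Exact Critical Curves for Stabilizer-State Identification under Local Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting optimal probability of identifying a uniformly
random $n$-qubit stabilizer state when every qubit of every copy suffers
independent Pauli or erasure noise of constant strength. Let $H$ be the
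noise entropy per qubit. For $H<1/2$, which includes depolarizing error
rates up to $7.4\%$, the noise costs no copies: the threshold stays at
$k=n+O(1)$ and the critical curve is the noiseless one. For $1/2<H<1$ the
threshold is $n/(2(1-H))$, the window still has bounded width, and the
curve is an explicit Gaussian distribution function. At $H=1/2$ the two
curves multiply. For $H>1$ exponentially many copies are needed. The
Gaussian formulas assume that the noise conserves no Pauli observable.
These laws hold because stabilizer tensor powers form a quantum code that
attains the hashing bound to second order. In particular, under weak noise
all $k$ copies can be restored even when they are too few to identify the
state. We also show that sufficiently weak non-Pauli noise costs no copies,
and that every Clifford unitary followed by depolarizing noise of rate up to
$18.9\%$ can be learned from $2n+O(1)$ queries.
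\end{abstract}

\section{Introduction}

There are $N_n=2^n\prod_{j=1}^n(2^j+1)$ pure stabilizer states on $n$
qubits, and one copy carries at most $n$ bits. A count of bits would
therefore permit identification from about $n/2$ copies. The true number is
twice as large. Following Montanaro's linear-copy algorithm~\cite{Mon},
Chang \emph{et al.}~\cite{CCLW} and Hayashi and Lu~\cite{HL1} showed that
the leading coefficient is one. Hayashi and Lu~\cite{HL} then computed the
optimal success probability $P^*_{n,k}$ and its limit $P_\infty(c)$ at
$k=n+c$. They left noisy ensembles open.

Here we solve the problem for independent Pauli and erasure noise of
constant strength. A typical noisy copy then has exponentially small
fidelity with the ideal state. The solution comes from the factor of two
above. For $k\le n$, the tensor powers $\pk$ occupy about $k^2/2$ fewer
qubits than the $kn$ that carry them. We prove that this redundancy corrects
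noise at the hashing rate~\cite{BDSW}, including the Gaussian second-order
term known from random coding~\cite{Hay,TBR}. No encoding is performed. The
code is the fixed subspace spanned by the tensor powers.

Earlier work on noisy stabilizer learning concerns other regimes. Global
depolarizing noise, and Pauli noise of bounded total error probability, are
treated in Refs.~\cite{ABDY,TS,Zab}. The cost of agnostic
learning~\cite{CGYZ} grows with the inverse fidelity, which is exponentially
large here. For local depolarizing noise there is an exponential worst-case
lower bound~\cite[Thm.~11]{ABDY}, and there is an algorithm for graph states
of bounded degree~\cite{OT}. In Ref.~\cite{PQS} the stabilizer code is known
and only the logical state is sought. The purification protocols of
Ref.~\cite{GKV} apply to arbitrary stabilizer states but return fewer copies
than they consume. To our knowledge, not even the leading coefficient of the
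copy threshold was known for any positive local depolarizing rate.

\section{Model and main results}

Logarithms are binary. Hermitian Pauli operators $\sigma_f$ are labelled by
$f\in\cV:=(\F_2^2)^n$. The symplectic form is $[\cdot,\cdot]$, and $|f|$ is
the number of qubits on which $\sigma_f$ acts. A \emph{flagged Pauli channel}
on one qubit is
\[
 \N(\rho)=\sum_{e\in\F_2^2}\sum_z p(e,z)\,
 \sigma_e\rho\sigma_e\otimes|z\rangle\langle z|,
\]
where the flag $z$ takes finitely many values. A constant flag gives an
ordinary Pauli channel. For erasure, the flag tells whether $e$ is zero or
uniform. The channel is fixed and known to the learner. Define
\[
 H:=\E[-\log p(e|z)],\qquad V:=\operatorname{Var}[-\log p(e|z)].
\]
We call $\N$ \emph{generic} if, for every $a\neq0$, the bit $[a,e]$ is not a
function of $z$. Depolarizing and erasure noise of positive strength are
generic, and pure dephasing is not. A generic channel with $H<1$ has $H>0$.
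It also has $V>0$, since $V=0$ makes $2^H$ an integer.

For a uniformly random stabilizer state $\psi=|\psi\rangle\langle\psi|$, put
\begin{align*}
 P_{n,k}(\N)&:=\max_{\{M_\psi\}}\E_\psi
   \Tr\bigl[M_\psi\,\N^{\otimes kn}(\psi^{\otimes k})\bigr],\\
 F_{n,k}(\N)&:=\max_{\mathcal R}\E_\psi
   \Tr\bigl[\psi^{\otimes k}\,\mathcal R(\N^{\otimes kn}(\psi^{\otimes k}))\bigr].
\end{align*}
The maxima are over all POVMs and all channels. Thus $F_{n,k}$ is the best
fidelity with which all $k$ copies can be restored together. Measuring and
preparing shows that $F_{n,k}\ge P_{n,k}$. For the noiseless optimum
$P^*_{n,k}$ we use the following result of Ref.~\cite{HL}:
$P^*_{n,n+c}\to P_\infty(c)$ for every integer $c$, where $P_\infty$ is an
explicit series with limits $0$ and $1$ as $c\to-\infty$ and $c\to+\infty$.

Let $\Phi$ be the standard normal distribution function, and define
\begin{equation}\label{eq:R}
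 R_{n,k}:=\sum_{j=0}^{k-2}\min\{j,n\}=
 \begin{cases}\binom{k-1}2,&k\le n+2,\\[2pt] kn-n(n+3)/2,&k\ge n+1,\end{cases}
 \qquad
 G_{n,k}:=\Phi\!\left(\frac{R_{n,k}-knH}{\sqrt{knV}}\right).
\end{equation}

\begin{theorem}[Factorization law]\label{thm:main}
Let $\N$ be generic with $H<1$. As $n\to\infty$, uniformly in $k\ge1$,
\[
 F_{n,k}(\N)=G_{n,k}+o(1),\qquad P_{n,k}(\N)=P^*_{n,k}\,G_{n,k}+o(1).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Up to $o(1)$, $G_{n,k}$ is the probability that the surprisal of the error
pattern is at most the redundancy $R_{n,k}$. Section~\ref{sec:conv} shows
that patterns with larger surprisal contribute $o(1)$. For $H\le1/2$,
Section~\ref{sec:weak} corrects the remaining patterns without learning
$\psi$. It counts competing patterns by the rank of their difference from
the true one. For $H>1/2$, Section~\ref{sec:strong} decodes $\psi$ and the
pattern together, using a dual count of Fourier coefficients by rank.
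Appendix~\ref{app:main} combines the three bounds.
\end{proof}

Substitution in Eq.~\eqref{eq:R} gives the critical curves.

\begin{theorem}[Critical curves]\label{thm:curves}
Let $\N$ be generic with $H<1$, and let $k-k_0\to c$, where
\[
 k_0:=n\max\Bigl\{1,\frac1{2(1-H)}\Bigr\}.
\]
Then
\[
 P_{n,k}(\N)\longrightarrow
 \begin{cases}
 P_\infty(c),&H<1/2,\\[3pt]
 P_\infty(c)\,\Phi\bigl((c-3)/(2\sqrt V)\bigr),&H=1/2,\\[3pt]
 \Phi\bigl((2(1-H)c-3)\sqrt{(1-H)/(2V)}\bigr),&H>1/2.
 \end{cases}
\]
If $H\le1/2$ and instead $k-2Hn\to c$, then
$F_{n,k}(\N)\to\Phi\bigl((c-3)\sqrt{H/(2V)}\bigr)$.
\end{theorem}

For depolarizing noise, $H=1/2$ and $H=1$ occur at error probabilities of
approximately $0.0744$ and $0.1893$. For erasure they occur at $1/4$ and
$1/2$. At a fixed copy rate $k/n$ strictly between $2H$ and $1$, the state
cannot be identified, yet all $k$ copies can be restored with joint fidelity
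tending to one. The copy rate of identification does not require genericity.

\begin{corollary}[Copy rate]\label{cor:rate}
Let $\N$ be any flagged Pauli channel.
\begin{enumerate}
\item If $H<1$, then $P_{n,k}(\N)\to0$ when $\limsup k/k_0<1$, and
$P_{n,k}(\N)\to1$ when $\liminf k/k_0>1$. If $H<1/2$, then
$P_{n,n+c}(\N)\to P_\infty(c)$.
\item If $H=1$, then $P_{n,k}(\N)\to0$ for $k=O(n)$.
\item If $H>1$, then $P_{n,k}(\N)\le N_n^{-1}+k2^{-\Omega(n)}$.
\end{enumerate}
\end{corollary}

The decoder of Section~\ref{sec:weak} has two further applications. The
first covers every qubit channel with entanglement fidelity at least $0.97$,
including coherent errors and amplitude damping.

\begin{theorem}[Arbitrary weak noise]\label{thm:general}
Let $\N$ be any qubit-to-qubit channel whose Pauli twirl has $H<1/4$. For
every integer $c$, $F_{n,n+c}(\N)\to1$ and $P_{n,n+c}(\N)\to P_\infty(c)$.
\end{theorem}

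The second is a worst-case statement. As elsewhere, the learner's own
registers and operations are noiseless.

\begin{theorem}[Noisy Clifford unitaries]\label{thm:clifford}
Let $\N$ be a depolarizing or erasure channel with $H<1$, and fix
$0<\delta<1/8$. Every $n$-qubit Clifford unitary $U$ can be identified up to
phase from $2n+\lceil\log(1/\delta)\rceil+4$ uses of
$\rho\mapsto\N^{\otimes n}(U\rho U^\dagger)$. The failure probability is at
most $\delta+o(1)$, uniformly in $U$.
\end{theorem}

This is the noiseless query count of Ref.~\cite{CCLW}, where its dependence
on $n$ is shown to be optimal.

\section{Redundancy and the converse bound}\label{sec:conv}

We first fix the notation used in all the proofs. The errors and flags form
$k\times n$ arrays $E$ and $Z$. The row $E_i\in\cV$ acts on copy $i$, and
$p$ also denotes the product distributions on rows and arrays. Shannon
entropy is written $S(\cdot)$. The number of $t$-dimensional subspaces of
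$\F_2^r$ is at most $4\cdot2^{t(r-t)}$.

The unsigned stabilizer group of $\psi$ is a uniformly random Lagrangian
subspace $L\le\cV$. The vectors $\sigma_f|\psi\rangle$, one for each coset
$f+L$, form an orthonormal basis. A $t$-dimensional subspace $U$ can lie in
$L$ only if it is isotropic, and then
\begin{equation}\label{eq:inL}
 \Pr[U\le L]=\prod_{i<t}(2^{n-i}+1)^{-1}\le2^{-tn+\binom t2}.
\end{equation}

Let $\rho_{n,k}=\E_\psi\psi^{\otimes k}$. Evaluating the moment formula
\cite[Thm.~5.3]{GNW} in the all-zero state gives
\begin{equation}\label{eq:purity}
 \Tr\rho_{n,k}^2=2^{-n}\prod_{j=0}^{k-2}\frac{1+2^j}{2^n+2^j}
 \le5\cdot2^{R_{n,k}-kn}.
\end{equation}
So the ensemble leaves room for about $R_{n,k}$ bits of noise.

\begin{proposition}[Converse]\label{prop:conv}
Let $H<1$ and $k=O(n)$, and put $G^+=\Pr[p(E|Z)\ge n^{-2}2^{-R_{n,k}}]$. Then
$F_{n,k}(\N)\le G^++o(1)$ and $P_{n,k}(\N)\le P^*_{n,k}G^++o(1)$.
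\end{proposition}
\seeproof{app:conv}

For achievability we use the threshold $\tau:=R_{n,k}-n^{3/4}$. When $V>0$,
the central limit theorem gives $G^+=G_{n,k}+o(1)$. For $k=\Theta(n)$ it
also gives $\Pr[p(E|Z)\ge2^{-\tau}]=G_{n,k}+o(1)$.

\section{Recovery under weak noise}\label{sec:weak}

We now match the converse for $H\le1/2$. The decoder uses only the symmetry
shared by all stabilizer tensor powers.

\subsection{The code and its decoder}

Let $O_k^{\rm st}(2)$ be the group of invertible linear maps of $\F_2^k$
that preserve Hamming weight modulo four and fix the all-ones vector $\one$.
It acts on computational basis states, viewed as $k\times n$ binary
matrices, by left multiplication. This action commutes with $U^{\otimes k}$
for every Clifford unitary $U$ and fixes every $\pk$~\cite{GNW}. The group
has order $\Theta(2^{\binom{k-1}2})$~\cite{HL}. Let $\Pi$ project onto its
invariant vectors, and for $\Delta\in\cV^k$ put
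\[
 \Gamma(\Delta):=\E_\psi\|\Pi\sigma_\Delta\pk\|^2 .
\]

Given a set $T$ of error patterns, let
$W=\sum_{E\in T}|E\rangle\otimes\Pi\sigma_E$, and let $\widetilde W$ be the
partial isometry in its polar decomposition. The decoder applies
$\widetilde W$, completed to a channel, and discards the first register. We
use the square-root estimate familiar from Ref.~\cite{HJSWW}. Since
$\widetilde WW^\dagger=(WW^\dagger)^{1/2}$ and $|\sqrt x-1|\le|x-1|$, every
vector $w$ satisfies
\begin{equation}\label{eq:polar}
 \|\widetilde WW^\dagger w-w\|\le\|WW^\dagger w-w\|.
\end{equation}
For $E\in T$ and $w=|E\rangle\pk$ we have $W^\dagger w=\sigma_E\pk$. Hence
\begin{equation}\label{eq:decoder}
 \E_\psi\bigl\|\widetilde W\sigma_E\pk-|E\rangle\pk\bigr\|^2
 \le\sum_{E'\in T\setminus\{E\}}\Gamma(E+E').
\end{equation}

\subsection{Overlaps and counts by rank}

The \emph{affine rank} of $\Delta$ is the dimension of the span
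$U_\Delta\le\cV$ of the differences of its rows.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $\Delta$ have affine rank $r$. Put $j=k-1-r$ and $t=\dim(U_\Delta\cap L)$.
Then
\begin{equation}\label{eq:overlap}
 \|\Pi\sigma_\Delta\pk\|^2=O\bigl(2^{\binom{j+t}2-\binom{k-1}2}\bigr).
\end{equation}
If $k\le n+O(1)$, then
\[
 \log\Gamma(\Delta)\le\tbinom j2-\tbinom{k-1}2+O(r+1)=-r(k-r/2)+O(r+1).
\]
\end{lemma}
\seeproof{app:overlap}

Given $Z$, call $E$ \emph{regular} if $p(E|Z)>0$ and the following holds. On
every subarray with $a$ rows and $b$ columns, each symbol $(e,z)$ occurs
$ab\,p(e,z)$ times, up to an error of at most
\[
 \sqrt{ab\,\ln\bigl[n^2\tbinom ka\tbinom nb\bigr]}.
\]
For $k=\Theta(n)$, Hoeffding's inequality and a union bound show that $E$ is
regular with probability $1-o(1)$. Define
\[
 H':=\max_{0\ne U\le\F_2^2}\frac{S(e\mid e+U,z)}{\dim U}\le H,
\]
where $e+U$ is the coset of $e$. For a generic channel, $H'<H$.

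\begin{lemma}[Competing patterns]\label{lem:count}
Let $H<1$ and $k=\Theta(n)$, fix $r_0$, and let $E$ be regular. Let $K_r$
count the regular $E'\ne E$ for which $E+E'$ has affine rank $r$. For large
$n$ we have $K_0=0$ and, uniformly in $E$, $Z$ and $r\ge1$,
\[
 \log K_r\le r\bigl[nH+(k-r)H'+o(n)\bigr]+nH\,1_{r>r_0}.
\]
\end{lemma}
\seeproof{app:count}

When $T$ consists of regular patterns, the two lemmas bound the logarithm of
the rank-$r$ contribution to Eq.~\eqref{eq:decoder} by
\begin{equation}\label{eq:weakexp}
 r\bigl[(nH-k/2)-(k-r)(1/2-H')+o(n)\bigr]+nH\,1_{r>r_0}.
\end{equation}
This locates the threshold at $k=2Hn$. Its second-order term comes from
ranks close to $k$, which need a finer estimate.

\begin{proposition}[Weak noise]\label{prop:weak}
Let $\N$ be generic with $H\le1/2$, and let $2Hn-O(1)\le k\le n+O(1)$. Then
$F_{n,k}(\N)\ge G_{n,k}-o(1)$ and $P_{n,k}(\N)\ge P^*_{n,k}G_{n,k}-o(1)$.
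\end{proposition}
\seeproof{app:weak}

\section{Identification under strong noise}\label{sec:strong}

It remains to treat generic channels with $1/2<H<1$. Throughout this
section $I:=1-H$ and $k=n/(2I)+O(1)$. Thus $k-n=\Omega(n)$, and
\begin{equation}\label{eq:budget}
 N_n2^{\tau-kn}=O\bigl(2^{-n^{3/4}}\bigr).
\end{equation}

\subsection{Admissible errors and the decoder}

A competing state $\phi$, with Lagrangian $L'$, shares the stabilizers
$L\cap L'$ with $\psi$. We need the error syndrome to have its proportional
share of entropy on every such subspace of $L$. There are $2^{\Theta(n^2)}$
subspaces, so we control them all through a single linear map across a
bounded number of copies. For a subspace $B\le\F_2^m$ and
$e=(e_1,\dots,e_m)$, let $Be$ be the list of sums $\sum_ib_ie_i$, with $b$
running over a basis of $B$.

\begin{lemma}[Linear extraction]\label{lem:extract}
For every $\varepsilon>0$ there are $m$ and a subspace $B\le\F_2^m$ of
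dimension $a\ge(H-\varepsilon)m$ with the following property. For $m$
independent samples $(e_i,z_i)$ from $p$ and every subspace $B'\le B$,
\[
 S(B'e\mid z)\ge\dim B'-\varepsilon m .
\]
\end{lemma}
\seeproof{app:extract}

For one row, let $\tilde p(e|z)$ equal $p(e|z)$ if this is at least
$2^{-n(1+H)/2}$, and zero otherwise. For $f\in\cV$ put
$g(f)=\E_z\sum_e\sqrt{\tilde p(e|z)\tilde p(e+f|z)}$. Since $H<1$, the
one-qubit law $p$ is not invariant under any nonzero shift of $e$. Therefore,
for some constant $\beta\in(0,1)$,
\begin{equation}\label{eq:g}
 g(f)\le\beta^{|f|},\qquad\sum_fg(f)\le2^{n(1+H)/2}.
\end{equation}
Given $\omega,\gamma>0$, call $L$ \emph{good} if it has no nonzero vector of
weight at most $n/10$, and every coset $s$ of $L$ satisfies
\begin{equation}\label{eq:good}
 \sum_{f\in s,\ |f|>\omega n}g(f)\le2^{-\gamma n}.
\end{equation}
For good $L$, let $T_L=T_L(Z)$ consist of the patterns $E$ such that:
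\begin{enumerate}
\item[(A1)] $p(E|Z)\ge2^{-\tau}$.
\item[(A2)] Every row has $p(E_i|Z_i)\ge2^{-n(1+H)/2}$ and
$p(E_i+L|Z_i)\le2^{-n(H-\varepsilon)}$.
\item[(A3)] For every tuple $e$ of $m$ distinct rows, the observed value of
$Be$ in $(\cV/L)^a$ has probability at most $2^{-n(a-3\varepsilon m)}$ given $Z$.
\end{enumerate}
For other $L$, let $T_L$ be empty.

\begin{lemma}[Admissibility]\label{lem:admissible}
For every $\omega>0$ there is $\gamma>0$ such that, for every
$\varepsilon>0$, $\Pr[E\in T_L]=G_{n,k}+o(1)$.
\end{lemma}
\seeproof{app:admissible}

List all pairs $(\phi,E')$ with $E'\in T_{L'}$ in decreasing order of
$p(E'|Z)$. Measure the projectors onto $\sigma_{E'}|\phi\rangle^{\otimes k}$
in turn, and report the first $\phi$ that is accepted. Gao's union
bound~\cite{Gao} states that a prescribed sequence of projective outcomes
fails with probability at most four times the sum of the individual failure
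probabilities in the initial state. Apply it up to the first entry that has
label $\psi$ and equals the received state. Earlier entries with label
$\psi$ are orthogonal to that state. Hence
\begin{gather}
 P_{n,k}(\N)\ge\Pr[E\in T_L]-4\,\E_\psi\sum_{\phi\ne\psi}J(\psi,\phi),
 \label{eq:gao}\\
 J(\psi,\phi):=\E_Z\!\!\sum_{\substack{E\in T_L,\ E'\in T_{L'}\\ p(E'|Z)\ge p(E|Z)}}\!\!
 p(E|Z)\prod_{i=1}^k|\langle\phi|\sigma_{E_i+E'_i}|\psi\rangle|^2 .\notag
\end{gather}

\subsection{Competing states}

\begin{lemma}[Nearby states]\label{lem:near}
For sufficiently small $\omega$ and any $\gamma>0$, there is $\delta>0$,
independent of $\varepsilon$, with the following property. Uniformly in
$\psi$, the sum of $J(\psi,\phi)$ over $\phi\ne\psi$ with
$\dim(L\cap L')\ge(1-\delta)n$ is $o(1)$.
\end{lemma}
\seeproof{app:near}

For the other states we use the Fourier coefficients
\[
 \hat p_L(Y)=\sum_{E\in T_L}p(E|Z)(-1)^{\sum_i[Y_i,E_i]},\qquad Y\in L^k .
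\]

\begin{lemma}[Fourier weight by rank]\label{lem:fourier}
For all $L$, $Z$ and $0\le u\le n$,
\[
 \log\sum_{Y\in L^k:\ \dim\operatorname{span}Y=u}\hat p_L(Y)^2
 \le Iu(n+k-u)+5\varepsilon kn+O(n).
\]
\end{lemma}
\seeproof{app:fourier}

A $k\times n$ matrix of rank $u$ has $u(n+k-u)$ free entries, and the lemma
charges $I$ bits for each. The resulting error exponent,
Eq.~\eqref{eq:strongexp} below, is negative because $I<1/2$. This is
complementary to the condition on $H$ in Section~\ref{sec:weak}.

\begin{proposition}[Strong noise]\label{prop:strong}
Under the assumptions of this section, $P_{n,k}(\N)\ge G_{n,k}-o(1)$.
\end{proposition}
\seeproof{app:strong}

\section{Conclusion}

Identifying a noisy stabilizer state requires two things. There must be
enough copies to identify the clean state, and the error pattern must fit
into the redundancy of the tensor power. The limiting success probability is
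the product of the probabilities attached to these two requirements. The
first determines the threshold for $H<1/2$, and the second for $H>1/2$.

Our decoders are not computationally efficient. We have not determined the
critical window for pure dephasing with $H\ge1/2$. For non-Pauli channels,
Theorem~\ref{thm:general} gives only a sufficient condition. We conjecture
that Corollary~\ref{cor:rate} holds for them with $1-H$ replaced by the
coherent information of the maximally mixed input.

\appendices

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

Write $R=R_{n,k}$. Split the error patterns into three classes:
\begin{enumerate}
\item[(i)] those with $p(E|Z)\ge n^{-2}2^{-R}$;
\item[(ii)] the others with $p(E+L^k|Z)>2p(E|Z)$;
\item[(iii)] the rest.
\end{enumerate}
Class (i) does not depend on $\psi$. It contributes at most $G^+$ to the
fidelity. It contributes at most $G^+P^*_{n,k}$ to the success probability,
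because a fixed unitary $\sigma_E$ does not change the optimum.

A row has $p(e|z)\ge2^{-n(1+H)/2}$ except with probability $2^{-\Omega(n)}$.
By Eq.~\eqref{eq:inL}, $\E_L[p(e+L|z)-p(e|z)]\le2^{-n}$. Markov's inequality
gives $p(e+L|z)\le(1+2^{-\Omega(n)})p(e|z)$ except with probability
$2^{-\Omega(n)}$. Since $k=O(n)$, class (ii) has probability $o(1)$.

Fix $Z$. Class (iii) contributes an operator $A_\psi$ of trace at most one.
Distinct cosets of $L^k$ give orthogonal states, so
$\|A_\psi\|\le2^{1-R}n^{-2}$. Let $Q$ be the spectral projector of
$\rho_{n,k}$ for eigenvalues at most $n\Tr\rho_{n,k}^2$. Markov's inequality
gives $\Tr Q^\perp\rho_{n,k}\le1/n$. Now use
$\psi^{\otimes k}\le2Q\psi^{\otimes k}Q+2Q^\perp\psi^{\otimes k}Q^\perp$ and
Eq.~\eqref{eq:purity}. For every channel $\mathcal R$,
\[
 \E_\psi\Tr[\psi^{\otimes k}\mathcal R(A_\psi)]
 \le2\cdot2^{1-R}n^{-2}\cdot2^{kn}\|Q\rho_{n,k}Q\|+\frac2n\le\frac{22}n .
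\]
Taking $\mathcal R$ to measure and prepare bounds the contribution to
identification as well. \qed

\section{Recovery under weak noise}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Conjugate by a Clifford unitary that prepares $\psi$. Up to a phase,
$\sigma_\Delta\pk$ becomes the computational basis state whose rows are
$\Delta_i+L\in\cV/L\simeq\F_2^n$. These rows have affine rank $r-t$. The
columns and $\one$ therefore span a subspace $X\le\F_2^k$ of codimension
$d=j+t$. The squared norm in Eq.~\eqref{eq:overlap} is the fraction of group
elements $O$ that fix $X$ pointwise.

We count these elements by Wall's parametrization~\cite{Wall}. The image $M$
of $O+1$ is the orthogonal complement of the fixed space of $O$, so
$M\le X^\perp$. The formula $b((O+1)x,v)=x\cdot v$ defines a nondegenerate
bilinear form on $M$. The pair $(M,b)$ determines $O$, because $(O+1)x$ is
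the unique $u\in M$ with $b(u,v)=x\cdot v$ for all $v\in M$.

Preservation of weight modulo four forces
$b(u,u)=\operatorname{wt}(u)/2\bmod2$. Two possible forms on $M$ thus differ
by an alternating form, and there are at most $2^{\binom{\dim M}2}$ of them.
By the $q$-binomial theorem, the number of elements $O$ is at most
\[
 \sum_{M\le X^\perp}2^{\binom{\dim M}2}=\prod_{i<d}(1+2^i)\le5\cdot2^{\binom d2}.
\]
This proves Eq.~\eqref{eq:overlap}.

By Eq.~\eqref{eq:inL}, a given value of $t$ has probability at most
$4\cdot2^{t(r-t)-tn+\binom t2}$. Moreover,
\[
 \tbinom{j+t}2+t(r-t)-tn+\tbinom t2=\tbinom j2+t(k-2-n).
\]
Summing over $t\le r$ proves the bound on $\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Put $\Delta=E+E'$. Choose the positions of $r+1$ affinely independent rows
of $\Delta$, in at most $k^{r+1}$ ways. A row of a regular pattern has
conditional probability at least $2^{-nH-o(n)}$. Each chosen row of $E'$
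therefore has at most $2^{nH+o(n)}$ values. These values determine
$U=U_\Delta$ and confine every other row of $E'$ to a known coset of $U$.

Let $U_l\le\F_2^2$ consist of the $l$th entries of the vectors of $U$ whose
earlier entries vanish. Then $\sum_l\dim U_l=r$. In each remaining row, the
entries before $E'_{il}$ determine the coset $E'_{il}+U_l$. Consequently the
product
\[
 \prod_{i,l}p(E'_{il}\mid E'_{il}+U_l,Z_{il})
\]
over the remaining rows sums to at most one over all completions.

Group the columns with $U_l\ne0$ by the value of $U_l$. This gives at most
four subarrays, each with $k-r-1$ rows and at most $r$ columns. Their
regularity errors are $O(r\sqrt{n\log n})$. The product is therefore at
least $2^{-(k-r)rH'-r\,o(n)}$ for every regular completion. This proves the
bound for $r\ge1$ with the extra term $nH$.

Now let $1\le r\le r_0$. Some value $f$ occurs in at least $2^{-r_0}k$ rows
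of $\Delta$. If $|f|>3\sqrt n$, then $\Delta$ equals a constant $a\neq0$ on
these rows and at least $\sqrt n$ columns. On that subarray, the empirical
laws of $(E,Z)$ and $(E',Z)$ are both within $o(1)$ of $p$. For large $n$
this forces $p(e+a,z)=p(e,z)$ for all $e,z$, and hence $H\ge1$.

So $|f|\le3\sqrt n$. Take a row with value $f$ as the first chosen row. It
has only $2^{o(n)}$ possible values, which removes the extra term. Finally,
if $r=0$, a whole column of $\Delta$ is a nonzero constant. Regularity on
that column gives the same contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

Let $T$ consist of the regular patterns with $p(E|Z)\ge2^{-\tau}$. It does
not depend on $\psi$, and $\Pr[E\in T]=G_{n,k}+o(1)$. We show that
\begin{equation}\label{eq:goal}
 \E\Bigl[1_{E\in T}\sum_{E'\in T\setminus\{E\}}\Gamma(E+E')\Bigr]=o(1).
\end{equation}
Equation~\eqref{eq:decoder} then gives the fidelity bound. Following the
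decoder with the optimal noiseless measurement gives the identification
bound. Split the sum according to $j=k-1-r$, and let $\delta>0$ be a small
constant.

\emph{The range $j\ge\delta n$.} We have $nH-k/2\le O(1)$ and $H'<1/2$. The
bracket in Eq.~\eqref{eq:weakexp} is thus at most $-\delta(1/2-H')n/2$. For
a sufficiently large $r_0$, this range contributes $2^{-\Omega(n)}$.

In the other two ranges, use $1\le2^\tau p(E'|Z)$. This bounds the sum by
$2^\tau$ times an expectation in which $E$ and $E'$ are independent given
$Z$. After averaging over $Z$, the entries of $\Delta=E+E'$ are independent.
By genericity, each lies in any given proper affine subspace of $\F_2^2$
with probability at most a constant $q<1$.

An affine subspace of $\cV$ of codimension $d$ constrains at least $d/2$
entries of a vector in terms of their predecessors. As in Odlyzko's
argument~\cite{Odl}, a row of $\Delta$ lies in it with probability at most
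$q^{d/2}$. Note also that $\tau\le\binom{k-1}2-n^{3/4}$.

\emph{The range $n^{1/3}\le j<\delta n$.} Exactly $j$ rows lie in the affine
hull of their predecessors, and each such hull has codimension at least
$n/2$. This has probability at most $2^kq^{jn/4}$. By
Lemma~\ref{lem:overlap}, the contribution is at most
$2^{j^2/2+O(n)}q^{jn/4}$. For $\delta<\frac14\log(1/q)$ this is
$2^{-\Omega(n^{4/3})}$.

\emph{The range $j<n^{1/3}$.} Suppose $\dim(U_\Delta\cap L)=t$. Then
$x\mapsto\sum_ix_i\Delta_i$ maps some $t$-dimensional space $X$ of
even-weight vectors injectively into $L$. There are at most
$4\cdot2^{t(k-1-t)}$ choices of $X$.

Fix a reduced echelon basis of $X$, and condition on the nonpivot rows of
$\Delta$. The images of the basis vectors are then fixed shifts of
independent rows. They are linearly independent and mutually orthogonal with
probability at most $\prod_{l<t}q^{l/2}=q^{t(t-1)/4}$.
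Equations~\eqref{eq:inL} and~\eqref{eq:overlap} now bound the contribution
of each $j$ by
\[
 O(1)\,2^{-n^{3/4}+j^2/2}\sum_t2^{t(j+k-2-n)}q^{t(t-1)/4}
 \le2^{-n^{3/4}+O(n^{2/3})}.
\]
This proves Eq.~\eqref{eq:goal}. \qed

\section{Identification under strong noise}

\subsection{Proof of Lemma~\ref{lem:extract}}\label{app:extract}

We first treat a binary source. Let $(x_i,z_i)_{i\le m}$ be independent and
identically distributed, with $x_i\in\F_2$ and $\eta:=S(x_i|z_i)\in(0,H]$.
The function $h(B):=S(Bx|z)$ is monotone and submodular on subspaces. The
\emph{bias} of a bit $b$ given $y$ is $\E|\E[(-1)^b|y]|$. It is at least
$1-S(b|y)$, and biases multiply under sums of independent copies.

\emph{Step 1: few parities are biased.} Fix $\theta>0$. Let $\mathcal B(B)$
be the set of $w\in\F_2^m$ for which $w\cdot x$ has bias at least $\theta$
given $y=(Bx,z)$. We claim that, uniformly in $B$,
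\begin{equation}\label{eq:biased}
 \log|\mathcal B(B)|\le h(B)/\eta+o(m).
\end{equation}

The numbers $S(x_i|x_{<i},y)$ are at most $\eta$ and sum to $m\eta-h(B)$.
Given $\xi>0$, at least $m-h(B)/\eta-\xi m/\eta$ of them exceed $\xi$. The
corresponding biases are bounded away from one. As in channel
polarization~\cite{Ari}, we amplify these entropies by addition. Take $M$
independent copies $(x^l,y^l)$, and put $\bar x=\sum_lx^l$ and
$\bar y=(y^l)_l$. For a large constant $M=M(\xi)$, the chain rule gives
\[
 S(\bar x|\bar y)\ge\sum_iS\bigl(\bar x_i\mid(x^l_{<i})_l,\bar y\bigr)
 \ge m-h(B)/\eta-O(\xi m).
\]

The surprisal $-\log p(\bar x|\bar y)$ has variance $O(Mm)$. To see this,
consider $\varphi=-\log p(Ax|z)$ for any binary matrix $A$. Define
$\varphi_i$ in the same way after reducing $Ax$ modulo the $i$th column of
$A$. Then $\varphi_i$ does not depend on $(x_i,z_i)$. The difference
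$\varphi-\varphi_i$ is the conditional surprisal of a variable with at most
two values, so its second moment is bounded by an absolute constant. The
Efron--Stein inequality gives
$\operatorname{Var}\varphi\le\sum_i\E(\varphi-\varphi_i)^2$. Our surprisal
is a difference of two such quantities on $Mm$ bits.

We can therefore delete probability $o(1)$ so that all remaining values of
$p(\bar x|\bar y)$ are at most $2^{-m+h(B)/\eta+O(\xi m)}$. By Parseval's
identity, the mean squared Fourier coefficients of the truncated law sum to
at most $2^{h(B)/\eta+O(\xi m)}$. Each $w\in\mathcal B(B)$ contributes at
least $(\theta^M-o(1))^2$. Since $\xi$ is arbitrary,
Eq.~\eqref{eq:biased} follows.

\emph{Step 2: adding a random vector.} Fix $\eta<\mu<\nu<\eta/H$, and note
that $\eta/H\le1$. Define
\[
 D_\mu(B):=\max_{B'\le B}\,[\mu\dim B'-h(B')].
\]
Suppose $\dim B\le Hm$. We claim that $D_\mu(B+\langle v\rangle)=D_\mu(B)$
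for all but an $o(1)$ fraction of $v\in\F_2^m$, uniformly in $B$.

Let $B^+\le B$ attain $D_\nu(B)$. If $D_\mu$ increases, a new maximizer has
the form $B'+\langle w\rangle$ with $B'\le B$ and $w\in v+B$. It satisfies
\[
 \mu\dim B'-h(B')\ge D_\mu(B)-1,\qquad S(w\cdot x\mid B'x,z)<\mu .
\]
Put $d=\dim B'-\dim(B'\cap B^+)$. Maximality of $B^+$, submodularity and the
first inequality give
\[
 \nu d\le h(B'+B^+)-h(B^+)\le h(B')-h(B'\cap B^+)\le\mu d+1 .
\]
Hence $d\le d_0:=1/(\nu-\mu)$.

By the second inequality, $w\cdot x$ has bias at least $1-\mu$ given
$(B^+x,z)$ and $d$ further parities from $B'$. Expand the optimal $\pm1$
predictor in the $2^d$ characters of these parities. Its coefficients have
modulus at most one. So some $w'\in w+B'$ has bias at least
$\theta:=2^{-d_0}(1-\mu)$ given $(B^+x,z)$. In other words,
$v\in\mathcal B(B^+)+B$.

The set $\mathcal B(B^+)$ is invariant under translation by $B^+$, and
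$h(B^+)\le\nu\dim B^+$. Since $\nu>\eta$, Eq.~\eqref{eq:biased} yields
\[
 \log|\mathcal B(B^+)+B|\le\frac\nu\eta\dim B^++\dim B-\dim B^++o(m)
 \le\frac{\nu H}\eta\,m+o(m).
\]
The claim follows from $\nu H<\eta$.

\emph{Step 3: the two components of a Pauli error.} Let $B$ be spanned by
$\lfloor Hm\rfloor$ uniform vectors. They are linearly independent with
probability $1-o(1)$. Each raises $D_\mu$ by at most one, so Step 2 gives
$\E D_\mu(B)=o(m)$. Take $\mu$ close to $\eta/H$. With probability $1-o(1)$,
\[
 h(B')\ge(\eta/H)\dim B'-\varepsilon m/2\qquad\text{for all }B'\le B .
\]
This also holds trivially for $\eta=0$. Write $e=(e_X,e_Z)$. Apply the bound
to $e_X$ with flag $z$, and to $e_Z$ with flag $(e_X,z)$. The two values of
$\eta$ sum to $H$, and
\[
 S(B'e|z)\ge S(B'e_X|z)+S(B'e_Z|e_X,z)\ge\dim B'-\varepsilon m .
\]
A sufficiently large $m$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:admissible}}\label{app:admissible}

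There are at most $2^{0.63n}$ vectors of weight at most $n/10$. By
Eq.~\eqref{eq:inL}, $L$ contains no nonzero one with probability $1-o(1)$.

Let $g'$ be $g$ restricted to weights above $\omega n$. By
Eq.~\eqref{eq:g}, we can choose $\gamma$ so that $\max g'\le2^{-3\gamma n}$
and $2^{-n}\sum g'\le2^{-3\gamma n}$. For a fixed integer $M$,
\[
 \E_L\sum_{s\in\cV/L}\Bigl(\sum_{f\in s}g'(f)\Bigr)^M
 =\sum_{f_1,\dots,f_M}\Pr[f_l+f_1\in L\text{ for all }l]\prod_lg'(f_l)
 =O\bigl(2^{n-3\gamma n(M-1)}\bigr).
\]
Indeed, the sum over $f_1$ is at most $2^n$. A later $f_l$ in the affine
hull of its predecessors has at most $2^M$ choices. Any other $f_l$ gains a
factor $O(2^{-n})$ from Eq.~\eqref{eq:inL}. For large $M$, Markov's
inequality gives Eq.~\eqref{eq:good} for all cosets with probability $1-o(1)$.

Condition (A2) holds with probability $1-o(1)$. This follows from
Hoeffding's inequality and the bound $\E_L[p(e+L|z)-p(e|z)]\le2^{-n}$.

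For (A3), fix $m$ rows $e$ with flags $z$. Their $n$ columns are
independent. By Lemma~\ref{lem:extract} and Hoeffding's inequality, except
with probability $2^{-\Omega(n)}$,
\[
 p(B'e|z)\le2^{-n(\dim B'-2\varepsilon m)}\qquad\text{for all }B'\le B .
\]
Fix such $(e,z)$ and draw $e'$ independently given $z$. Let $B'$ be the
kernel of $b\mapsto\sum_ib_i(e_i+e'_i)$ on $B$. The image of this map lies
in $L$ with probability $O(2^{-n(a-\dim B')})$. Summing over the boundedly
many possible kernels gives
\[
 \Pr_{L,e'}[Be'\equiv Be\bmod L]=O\bigl(2^{-n(a-2\varepsilon m)}\bigr).
\]
Markov's inequality and a union bound over the at most $k^m$ tuples give
(A3) with probability $1-o(1)$. Finally, (A1) has probability
$G_{n,k}+o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}

We may assume that $L$ is good. Put $r=n-\dim(L\cap L')\le\delta n$. In the
basis $\sigma_f|\psi\rangle$, the state $\phi$ has amplitudes of constant
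modulus on an $r$-dimensional affine subspace $\cA\subseteq\cV/L$. Each such
subspace supports $2^{r(r+3)/2}$ stabilizer states. In the definition of $J$
we have $p(E|Z)\le\sqrt{p(E|Z)p(E'|Z)}$. Together with (A2), this gives
\[
 J(\psi,\phi)\le x_{\cA}^k,\qquad
 x_{\cA}:=2^{-r}\sum_{s\in\cA}\sum_{f\in s}g(f).
\]

Take $\omega<1/40$. Call a coset $s$ \emph{light} if it contains a vector
$f_s$ of weight at most $\omega n$. This vector is unique. We claim that
there is $\kappa\in(0,1)$, depending only on $\beta$, such that every
$j$-dimensional affine subspace $\cA_0\ne\{0\}$ satisfies
\begin{equation}\label{eq:light}
 2^{-j}\sum_{s\in\cA_0\text{ light}}\beta^{|f_s|}\le2^{-\kappa(j+1)} .
\end{equation}

Let $A$ be the set of the $f_s$ in this sum with $|f_s|\le j/10$. By
Cauchy--Schwarz, at least $2^{-j}|A|^4$ quadruples from $A$ sum to zero
modulo $L$. The distance of $L$ forces these sums to vanish in $\cV$.
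Bonami's inequality~\cite[Ch.~9]{OD} states that $\E P^4\le9^d(\E P^2)^2$ for
a real polynomial $P$ of degree $d$ in independent uniform signs. Apply it
to the sum of the characters labelled by $A$, whose degree is at most $j/5$.
The number of quadruples is then at most $9^{j/5}|A|^2$, so
$2^{-j}|A|\le2^{-j/6}$.

The left side of Eq.~\eqref{eq:light} is thus at most
$2^{-j/6}+\beta^{j/10}$. It is also at most $(1+\beta)/2$, because only the
zero coset has $f_s=0$. The two bounds prove the claim. Now decrease
$\omega$ so that there are at most $2^{\kappa n}$ light cosets.

Let $\cA_0$ be the affine hull of the light cosets in $\cA$. By
Eq.~\eqref{eq:good}, vectors of weight above $\omega n$ add at most
$2^{-\gamma n}$ to $x_\cA$. For $\delta<\gamma/2$ and large $n$, there are
three cases.
\begin{itemize}
\item If $\cA_0$ is empty, then $x_\cA^k\le2^{-\gamma nk}$. There are at most
$2^{n(r+1)}$ such $\cA$.
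\item If $\cA_0=\{0\}$, then $r\ge1$ because $\phi\ne\psi$, and
$x_\cA^k\le2\cdot2^{-rk}$. There are at most $2^{nr}$ such $\cA$.
\item If $\cA_0\ne\{0\}$ has dimension $j$, then
$x_\cA^k\le2\cdot2^{-k(r-j+\kappa(j+1))}$. There are at most
$2^{n(r-j+\kappa(j+1))}$ such $\cA$.
\end{itemize}
Recall that $k-n=\Omega(n)$. For small $\delta$, the sum of $x_\cA^k$ at a
fixed $r$ is at most $2^{-c_0n(r+1)}$, with $c_0>0$ independent of $\delta$.
A further decrease of $\delta$ absorbs the factor $2^{r(r+3)/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

At a cost of a factor $2^k$, fix the positions of $u$ linearly independent
rows of $Y$. Write $Y=(Y_1,Y_2)$ and $E=(E_1,E_2)$ for the split into these
rows and the rest. Then $Y_2\in U^{k-u}$, where $U=\operatorname{span}Y_1$.
Partition the rest into $\lfloor(k-u)/m\rfloor$ blocks of $m$ rows and a
remainder.

Let $\pi_1(E_1)$ be $p(E_1|Z)$ restricted by (A2). Let $\pi_2(E_2)$ be
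$p(E_2|Z)$ restricted by (A3) on each block. Then
$p_L:=p(\cdot|Z)1_{T_L}$ satisfies $p_L(E)\le\pi_1(E_1)\pi_2(E_2)$.

Fixing a block $e$ modulo $U^\perp$ leaves $2^{a(n-u)}$ values for $Be$
modulo $L$. By (A3), each such class has restricted probability at most
$2^{-au+3\varepsilon mn}$. Hence, for every $U$, each coset of
$(U^\perp)^{k-u}$ has $\pi_2$-mass at most
\[
 \zeta:=2^{-(k-u)uH+4\varepsilon kn+mn}.
\]

Put $\chi(Y_1,E_2)=\sum_{E_1}p_L(E)(-1)^{[Y_1,E_1]}$, with the form summed
over rows. Apply Parseval's identity on $(\cV/U^\perp)^{k-u}$, and then
Cauchy--Schwarz within each coset. This gives
\[
 \sum_{Y_2\in U^{k-u}}\hat p_L(Y_1,Y_2)^2
 \le2^{u(k-u)}\zeta\sum_{E_2:\ \pi_2(E_2)>0}\frac{\chi(Y_1,E_2)^2}{\pi_2(E_2)} .
\]
The right side no longer involves $U$. Parseval's identity on $(\cV/L)^u$
and (A2) give
\[
 \sum_{Y_1\in L^u}\chi(Y_1,E_2)^2\le2^{un}\,2^{-un(H-\varepsilon)}\,\pi_2(E_2)^2 .
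\]
Combining the two inequalities with $\sum\pi_2\le1$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

The constants are chosen in the order $\omega,\gamma,\delta,\varepsilon$.
Put $K=L\cap L'$ and $d=\dim K$. By Eq.~\eqref{eq:gao} and
Lemmas~\ref{lem:admissible} and~\ref{lem:near}, it suffices to bound the
states with $d<(1-\delta)n$. For these we insert the factor
$2^\tau p(E'|Z)\ge1$ into $J$ and drop the order constraint. We also use
\begin{equation}\label{eq:pair}
 |\langle\phi|\sigma_f|\psi\rangle|^2=2^{-n}\sum_{v\in K}\pm(-1)^{[v,f]},
\end{equation}
where the signs do not depend on $f$ and the sign at $v=0$ is positive.

\emph{The range $d\le\delta n$.} By genericity, there is $\lambda\in(0,1)$
with $\E_z(\E[(-1)^{[b,e]}|z])^2\le\lambda$ for all nonzero $b\in\F_2^2$.
Drop the restrictions to $T_L$ and $T_{L'}$. For good $L$ and small
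$\delta$, Eq.~\eqref{eq:pair} gives
\[
 J(\psi,\phi)\le2^{\tau-kn}\bigl(1+2^{\delta n}\lambda^{n/10}\bigr)^k
 \le2^{\tau-kn+1}.
\]
The sum over $\phi$ is $o(1)$ by Eq.~\eqref{eq:budget}.

\emph{The range $\delta n<d<(1-\delta)n$.} Equation~\eqref{eq:pair} gives
\[
 J(\psi,\phi)\le2^{\tau-kn}\,\E_Z\sum_{Y\in K^k}
 \tfrac12\bigl(\hat p_L(Y)^2+\hat p_{L'}(Y)^2\bigr).
\]
The two halves have equal averages over independent uniform $\psi$ and
$\phi$. By Eq.~\eqref{eq:inL}, $\dim K=d$ has probability at most
$4\cdot2^{-d^2/2}$. Given $L$ and $d$, the subspace $K\le L$ is uniform. It
contains a given $u$-dimensional subspace of $L$ with probability at most
$2^{-u(n-d)}$.

Now apply Lemma~\ref{lem:fourier}, Eq.~\eqref{eq:budget} and
$kI=n/2+O(1)$. Up to an error $5\varepsilon kn+O(n)$, the logarithm of the
contribution of rank $u\le d$ is at most
\begin{equation}\label{eq:strongexp}
 Iu(n-u)+\frac{un}2-u(n-d)-\frac{d^2}2
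 =-\Bigl(\frac12-I\Bigr)u(n-u)-\frac{(d-u)^2}2 .
\end{equation}
If $u\le\delta n/2$, the last term is at most $-\delta^2n^2/8$. Otherwise
the first term is at most $-(1/2-I)\delta^2n^2/2$. For small $\varepsilon$,
the sum over $u$ and $d$ is therefore $2^{-\Omega(n^2)}$. \qed

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:curves}}

It suffices to treat an arbitrary sequence $k=k(n)$ after passing to a
subsequence. Put $k_1=2Hn$ if $H\le1/2$, and $k_1=k_0$ otherwise.

If $k-k_1\to-\infty$, then $G_{n,k}\to0$ by Eq.~\eqref{eq:R}, and
Proposition~\ref{prop:conv} gives both formulas.

If $k_1-O(1)\le k\le k_0+O(1)$, combine Proposition~\ref{prop:conv} with
Proposition~\ref{prop:weak} or~\ref{prop:strong}. For $H>1/2$ we also use
$P^*_{n,k}\to1$ and $F_{n,k}\ge P_{n,k}$.

If $k-k_0\to+\infty$, then $G_{n,k}\to1$ and $P^*_{n,k}\to1$. For every
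fixed integer $C$, we eventually have
$F_{n,k}\ge P_{n,k}\ge P_{n,\lceil k_0\rceil+C}$. By the previous case, the
lower limit of the right side tends to one as $C\to\infty$.

This proves Theorem~\ref{thm:main}. Theorem~\ref{thm:curves} follows because
$R_{n,k}-knH$ equals $\frac k2(k-2Hn-3)+O(1)$ for $k\le n+O(1)$, and equals
$n\bigl(k(1-H)-\frac{n+3}2\bigr)$ for $k>n$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $H<1$. Proposition~\ref{prop:conv} does not assume genericity, and with
the law of large numbers it gives failure below $k_0$. For success, the
learner adds arbitrarily weak depolarizing noise. The resulting channel is
generic, and its entropy is arbitrarily close to $H$. For $H<1/2$, this and
the bound $P_{n,k}(\N)\le P^*_{n,k}$ also give the limit $P_\infty(c)$.

If $H=1$, let the flag also reveal $e$ with probability $\varepsilon$. This
can only help the learner. For small $\varepsilon$, the new channel has
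threshold $n/(2\varepsilon)$, and $\varepsilon$ is arbitrary.

If $H>1$, a row has $p(e|z)\le2^{-n(1+H)/2}$ except with probability
$2^{-\Omega(n)}$. By Eq.~\eqref{eq:inL}, the map $e\mapsto e+L$ is a
two-universal hash onto $2^n$ values. The leftover hash lemma~\cite{ILL}
shows that, on average over $\psi$ and $z$, one noisy copy is within trace
distance $2^{-\Omega(n)}$ of the maximally mixed state. The triangle
inequality over the $k$ copies finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Write a Stinespring isometry of $\N$ as $\sum_e|\eta_e\rangle\otimes\sigma_e$.
The twirl has probabilities $p(e)=\|\eta_e\|^2$. Let $T$ be the set of
regular patterns for $p$, and put
\[
 w=\sum_{E\in T}|\eta_E\rangle|E\rangle\pk,\qquad
 v=W^\dagger w=\sum_{E\in T}|\eta_E\rangle\,\sigma_E\pk .
\]
Then $\|w\|^2=p(T)=1-o(1)$. Minkowski's inequality and the row-sum bound for
a symmetric matrix give
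\[
 \E_\psi\|Wv-w\|^2
 \le\sum_{E'\in T}\Bigl(\sum_{E\in T\setminus\{E'\}}\sqrt{p(E)\Gamma(E+E')}\Bigr)^2
 \le\Bigl(\max_{E\in T}\sum_{E'\in T\setminus\{E\}}\sqrt{\Gamma(E+E')}\Bigr)^2 .
\]
Apply Lemmas~\ref{lem:overlap} and~\ref{lem:count} with $k=n+c$ and
$H'\le H$. The logarithm of the rank-$r$ part of the last sum is at most
\[
 -r\bigl[(2n-r)(1/4-H)-o(n)\bigr]+nH\,1_{r>r_0}.
\]
For large $r_0$ the sum is $o(1)$. By Eq.~\eqref{eq:polar},
$\E_\psi\|\widetilde Wv-w\|^2=o(1)$.

The actual output vector differs from $v$ by the terms with $E\notin T$.
Their sum has squared norm at most $1-p(T)+(1+b_L)^k-1$, where
\[
 b_L=\sum_{0\ne f\in L}\sum_{e\in\cV}\sqrt{p(e)p(e+f)},\qquad
 \E_Lb_L\le2^{-n}\Bigl(\sum_{e\in\F_2^2}\sqrt{p(e)}\Bigr)^{2n}.
\]
Since $H<1/4$, some $p(e)$ exceeds $0.95$. The last sum is then at most
$\sqrt{0.95}+\sqrt{0.15}<\sqrt2$. So the difference tends to zero in
probability. The operator $\widetilde W$ is a contraction, and $w$ has $\pk$
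as a tensor factor. Hence $F_{n,k}(\N)\to1$. Measuring after recovery gives
$P_{n,k}(\N)\ge P^*_{n,k}-o(1)$, and noise cannot raise the optimum. \qed

\subsection{Proof of Theorem~\ref{thm:clifford}}

Choose one uniformly random Clifford unitary $U_0$. In each query, apply
$U_0$ and then the unknown channel to half of $n$ Bell pairs. This produces
$k=2n+O(1)$ copies of the Choi state of the uniformly random Clifford
unitary $UU_0$, with noise on $n$ of its $2n$ qubits.

First consider a uniformly random $2n$-qubit stabilizer state with this
noise. Use Lemma~\ref{lem:overlap} with $2n$ qubits, and
Lemma~\ref{lem:count} with the $n$ noisy columns. Both channels are
symmetric under permutations of $X,Y,Z$. Subadditivity therefore gives
$S([b,e]\mid z)\ge H/2$ for $b\neq0$, and so $H'=H/2<1/2$. The bracket in
Eq.~\eqref{eq:weakexp} is at most $-(1-H)n+o(n)$ for every $r$. With $T$ the
set of regular patterns, Eq.~\eqref{eq:decoder} shows that all $k$ copies
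are restored with average infidelity $o(1)$.

Clifford Choi states form a fraction
\[
 \frac{4^n|\mathrm{Sp}(2n,2)|}{N_{2n}}
 \ge\prod_{j\ge1}\frac{1-4^{-j}}{1+2^{-j}}>\frac14
\]
of the ensemble, so their average infidelity is also $o(1)$. By
\cite[Thm.~1]{CCLW}, $2n+\lceil\log(1/\delta)\rceil+4$ clean copies identify
any $2n$-qubit stabilizer state with failure probability at most $\delta$.
This yields $UU_0$, and hence $U$. \qed

\end{document}
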